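# Beyond Gaussian Common Mechanisms: Tight Bounds for Choosing Private Linear Queries Without Waste

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst who must choose between two linear Gaussian mechanisms can first run a *common* mechanism, one that either candidate could simulate, and then complete the chosen candidate at no extra privacy cost. Xiao, Wang, Zhang and Kifer constructed a common mechanism that is maximal among linear Gaussian ones. We determine how much better the choice can be made when the common mechanism is arbitrary.

We construct nonlinear mechanisms that are exactly common and so waste no budget. They solve decision problems that no Gaussian common mechanism solves, even adaptively, unless the budgets of both candidates are multiplied by $\Omega(\min\{\sqrt\kappa,r^{1/4}\})$. Here $r$ is the dimension of the shared query space and $\kappa$ is the largest ratio between the candidates' variances on it. We prove that this factor is optimal. The reason is that the information in every common mechanism is bounded by the Gaussian mechanism whose covariance is the matrix *geometric* mean of the candidates' covariances, while Gaussian common mechanisms cannot pass the *arithmetic* mean. For a fixed number $k$ of candidates in high dimension, the optimal factor is $\Theta(\kappa^{1-1/k})$.

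## 1 Introduction

Suppose an analyst has a privacy budget for two confidential tables over the same $n$ cells, such as block-level counts of two small populations. Mechanism $\mathcal M_1$ adds noise of variance $\kappa\gg1$ to the first table and variance $1$ to the second. Mechanism $\mathcal M_2$ does the reverse. Before committing to one of them, the analyst wants to know whether the two populations occupy the same cells.

Xiao, Wang, Zhang and Kifer [19] showed how to inform such a choice for free. They write each $\mathcal M_i$ as a common mechanism $\mathcal M_*$ followed by a residual mechanism. The analyst looks at the output of $\mathcal M_*$ and then runs one of the residuals. Their main result computes a linear Gaussian $\mathcal M_*$ that no other linear Gaussian common mechanism dominates.

In our example, $\mathcal M_*$ adds variance $\kappa$ to both tables. For tables with entries in $\{0,1\}$, it estimates their inner product with error of order $\kappa\sqrt n$. Yet either candidate by itself has error of order $\sqrt{\kappa n}$. The two candidates' estimates have different, data-dependent distributions, so this does not yet give a common mechanism. We ask whether the better accuracy can be had for free, and where the limit lies.

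Our contributions are as follows.

- We construct an exactly common mechanism that compares a sum of nonlinear cell statistics with a threshold. When there are many cells, its accuracy is governed by the worst single candidate (Theorem 5.2). In the example it reaches accuracy $O(\sqrt{\kappa n})$ for $\kappa$ up to order $\sqrt n$. At that accuracy, every Gaussian common mechanism succeeds with probability at most $\frac12+O(\kappa^{-1/2})$.
- We bound every common mechanism by the geometric mean of the candidates, under every prior (Theorem 6.1).
- We deduce that the largest possible gain over Gaussian common mechanisms is $\Theta(\min\{\sqrt\kappa,r^{1/4}\})$ for two candidates. We also find the gain, up to constants, for every fixed pair applied to many regions, and the largest gain for $k$ candidates in high dimension (Theorem 3.8).
- We extend residual mechanisms, and the privacy of the adaptive choice, to all common mechanisms. We also show that the mechanism of [19] is maximal among all mechanisms, so any improvement on it must depend on the decision to be made (Theorems 3.4 and 3.5).

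Section 2 gives background, Section 3 states the problem and the main theorem, and Section 4 covers related work. The construction is in Section 5 and the bounds on decision making are in Section 6. Section 7 concludes. Proofs are in the appendices.

## 2 Notation and Background

We write $\preceq$ for the Loewner order, $\dagger$ for the pseudoinverse, $\Phi$ for the standard normal CDF, and $Z$ for a standard normal scalar or vector.

A dataset is a vector $\mathbf x$ of $d$ counts. A **mechanism** is a Markov kernel from $\mathbb R^d$ to a standard Borel space. We say $\mathcal M_b$ is **answerable** from $\mathcal M_a$ if some randomized postprocessing $\mathcal A$ makes $\mathcal A(\mathcal M_a(\mathbf x))$ and $\mathcal M_b(\mathbf x)$ equal in distribution for all $\mathbf x\in\mathbb R^d$. Two mechanisms are **equivalent** if each is answerable from the other.

Thus simulations must be exact on all real vectors, as they are for the mechanisms of [19]. Our constructions meet this requirement, and our privacy proof and upper bounds use it.

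### 2.1 Differential Privacy

Two datasets are neighbors if they differ by one in one coordinate. A mechanism satisfies $\mu$-Gaussian differential privacy ($\mu$-GDP) [4] if its pair of output distributions on any two neighbors is a postprocessing of the pair $(N(0,1),N(\mu,1))$. This implies $\rho$-zCDP [3] with $\rho=\mu^2/2$, and the $(\epsilon,\delta)$ guarantees of that Gaussian pair.

### 2.2 The Linear Gaussian Mechanism

The linear Gaussian mechanism $\mathbf B\mathbf x+N(\mathbf 0,\Sigma)$, with $\Sigma\succ0$, has **privacy cost matrix** $\mathbf C=\mathbf B^T\Sigma^{-1}\mathbf B$. It satisfies $\mu$-GDP with $\mu^2=\max_j\mathbf C[j,j]$. Its likelihood ratio at output $\mathbf y$, relative to $\mathbf x=\mathbf 0$, is
$$\exp\big(\mathbf s(\mathbf y)\cdot\mathbf x-\tfrac12\mathbf x^T\mathbf C\mathbf x\big),\qquad \mathbf s(\mathbf y)=\mathbf B^T\Sigma^{-1}\mathbf y\sim N(\mathbf C\mathbf x,\mathbf C).\tag{1}$$
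We write $\mathcal G_\Sigma(\mathbf z)=\mathbf z+N(\mathbf 0,\Sigma)$.

**Lemma 2.1** ([6]; see also [19, Theorem 3.5]). *For linear Gaussian mechanisms, $\mathcal M_b$ is answerable from $\mathcal M_a$ if and only if $\mathbf C_b\preceq\mathbf C_a$.*

## 3 Problem Definition and Solution Overview

Fix $k\ge2$ linear Gaussian **candidates** $\mathcal M_1,\dots,\mathcal M_k$ with cost matrices $\mathbf C_1,\dots,\mathbf C_k$.

### 3.1 Shared Information and Common Mechanisms

**Definition 3.1.** A mechanism $\mathcal K$ is *common* if it is answerable from every candidate.

Let the rows of $\mathbf B_*$ be a basis of $\bigcap_i\operatorname{range}(\mathbf C_i)$. Its dimension $r$, which we assume is positive, is the **shared dimension**. Put
$$\mathbf z=\mathbf B_*\mathbf x,\qquad \Sigma_i=\mathbf B_*\mathbf C_i^\dagger\mathbf B_*^T,\qquad \bar\Sigma=\frac1k\sum_i\Sigma_i .$$
So $\Sigma_i\succ0$ is the covariance with which $\mathcal M_i$ estimates the shared queries $\mathbf z$. The **imbalance** $\kappa$ is the least number such that $\Sigma_i\preceq\kappa\Sigma_j$ for all $i,j$. It does not depend on the basis.

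**Lemma 3.2.**
1. *$\mathcal K$ is common if and only if its output distribution depends only on $\mathbf z$ and it is answerable from every $\mathcal G_{\Sigma_i}$.*
2. *Let $L>0$. A matrix $\mathbf C\succeq0$ satisfies $\mathbf C\preceq L\mathbf C_i$ for all $i$ if and only if $\mathbf C=\mathbf B_*^T\mathbf C'\mathbf B_*$ with $0\preceq\mathbf C'\preceq L\Sigma_i^{-1}$ for all $i$. In that case $\mathbf C'\preceq L\bar\Sigma^{-1}$.*

### 3.2 Decomposition into a Common and Residual Mechanism

If a first step can be completed to something equivalent to any one of the candidates, then that step is common. We now show the converse, for Gaussian and non-Gaussian first steps alike. The privacy analysis uses a matrix form of fully adaptive Gaussian composition [11, 17].

**Lemma 3.3.** *Suppose a mechanism has likelihood ratio $\exp(\mathbf s(\omega)\cdot\mathbf x-\frac12\mathbf x^T\mathbf C(\omega)\mathbf x)$ relative to $\mathbf x=\mathbf 0$, where $0\preceq\mathbf C(\omega)\preceq\bar{\mathbf C}$ for all outputs $\omega$. Then it is answerable from a linear Gaussian mechanism with cost matrix $\bar{\mathbf C}$.*

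Let $\mathcal K$ be common, with $\mathcal K=\mathcal A_i\circ\mathcal M_i$. Given an output $\omega$ of $\mathcal K$, the **residual mechanism** $\mathcal M_i'$ draws $\mathbf y$ from the distribution of $\mathcal M_i(\mathbf x)$ conditioned on $\mathcal A_i(\mathcal M_i(\mathbf x))=\omega$. Unlike the residuals of [19], it takes $\omega$ as an input.

**Theorem 3.4.** *For each $i$, running $\mathcal K$ and then $\mathcal M_i'$ is equivalent to running $\mathcal M_i$.*

*If the index $J=J(\omega)$ is chosen adaptively, the likelihood of $(\omega,\mathbf y)$ as a function of $\mathbf x$ is proportional to the likelihood of $\mathbf y$ under $\mathcal M_J$. The pair of distributions of $(\omega,\mathbf y)$ at $\mathbf x$ and $\mathbf x+\mathbf v$ is a postprocessing of $(N(0,1),N(\mu,1))$, where $\mu^2=\max_i\mathbf v^T\mathbf C_i\mathbf v$.*

In particular, the whole procedure has the GDP, zCDP and $(\epsilon,\delta)$ guarantees of the most expensive candidate.

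The next result removes the Gaussian restriction from the maximality theorem of [19].

**Theorem 3.5.** *Let $\mathcal M_*$ be maximal among linear Gaussian common mechanisms. If $\mathcal K$ is any common mechanism from which $\mathcal M_*$ is answerable, then $\mathcal K$ is equivalent to $\mathcal M_*$.*

So no common mechanism strictly dominates $\mathcal M_*$. An analyst, however, has a particular decision to make, and for that decision other common mechanisms can be far better.

### 3.3 Formalizing Decision Making

**Definition 3.6.** A *decision problem* is a pair of disjoint sets $X_{-1},X_{1}\subseteq\mathbb R^d$. A mechanism *solves* it if some postprocessing outputs $e$ with probability at least $0.9$ on every $\mathbf x\in X_e$, for $e=\pm1$.

A *Gaussian procedure with overhead $L$* runs finitely many linear Gaussian mechanisms, each chosen using the earlier outputs. The sum of their cost matrices must always be $\preceq L\mathbf C_i$ for all $i$.

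The *gain* of the candidates is the infimum of all $L\ge1$ such that every decision problem solved by a common mechanism is solved by a Gaussian procedure with overhead $L$.

Overhead $1$ covers every linear Gaussian common mechanism. Overhead $L$ covers those that would become common if every candidate had $L$ times its budget. The procedure may be tailored to the decision problem.

**Example 3.7.** The data consist of $k$ tables over the same $n$ cells. Candidate $\mathcal M_i$ adds independent noise of variance $\kappa\ge1$ to table $i$ and variance $1$ to the other tables. Every candidate has $\rho=1/2$. The shared dimension is $kn$ and the imbalance is $\kappa$.

**Theorem 3.8 (Main theorem).**

**(a)** *Any $k$ candidates have gain at most $10k\cdot\min\{\kappa,8\sqrt r\}^{1-1/k}$.*

**(b)** *There is a constant $c_k$ such that, whenever $n\ge c_k\kappa^{2k-2}$, the candidates of Example 3.7 have gain at least $\kappa^{1-1/k}/(300k)$. This is witnessed by a decision problem on datasets with entries in $\{0,1\}$.*

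**(c)** *The supremum of the gain over pairs of candidates with shared dimension at most $r$ and imbalance at most $\kappa$ is*
$$\Theta\big(\min\{\sqrt\kappa,\ r^{1/4}\}\big).$$

**(d)** *Fix any pair for which $\alpha=\lambda_{\max}(\Sigma_1^{-1}\Sigma_2)$ and $\beta=\lambda_{\max}(\Sigma_2^{-1}\Sigma_1)$ both exceed $1$, and put*
$$\Gamma=\exp\frac{\ln\alpha\,\ln\beta}{\ln\alpha+\ln\beta}.$$
*Apply each candidate independently to $N$ regions, each with its own data vector. The resulting pair has gain at most $10\Gamma$ for every $N$, and at least $\Gamma/2-o(1)$ as $N\to\infty$.*

In the case that (d) leaves out, $\Sigma_1$ and $\Sigma_2$ are comparable, and the gain is $1$ by Lemma 3.2.

## 4 Related Work

Gradual release lowers the noise on a fixed query without paying for the earlier answers [12, 1]. Xiao et al. [19] extended this to a choice between different linear Gaussian mechanisms, and introduced common and residual mechanisms. Their solution uses Stott's work [18] on extremal bounds in the Loewner order, which is not a lattice [8]. All of their common mechanisms are linear Gaussian.

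In statistics, answerability is the Blackwell order, and Lemma 2.1 is due to Hansen and Torgersen [6]. Arbitrary common lower bounds in this order define Kolchinsky's redundancy measure [9]. The closest result to ours is his recent theorem [10] that, under a Gaussian prior, the mutual information of a common lower bound of Gaussian channels is maximized by a Gaussian channel. Theorem 3.8 shows that Gaussian optimality fails for general decision problems and determines by how much. Theorem 6.1 gives an information bound that holds for every prior.

Several of our tools are borrowed. Replacing a complex exponential by a product $\prod_l(1+\mathrm i\lambda t_l)$ is a standard device in central limit theorems [14]. The Hermite isometry in Theorem 6.1 is classical [2]. Inequalities between tensor powers and matrix geometric means are studied by Frenkel, Mosonyi, Vrana and Weiner [5] for quantum hypothesis testing. The passage from $\chi^2$ to KL divergence follows [13, 16], and our lower bound uses the usual $\chi^2$ method for mixtures [7].

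## 5 Algorithms

### 5.1 Computing a Nonlinear Common Mechanism

Split $\mathbf z=(\mathbf z_1,\dots,\mathbf z_n)$ into **cells** such that every $\Sigma_i$ is block diagonal. For two candidates we can always choose $\mathbf B_*$ to make both covariances diagonal, and then any grouping of coordinates is allowed. Let $\mathbf u^{(i)}=\mathcal G_{\Sigma_i}(\mathbf z)$.

**Definition 5.1.** A real function $f$ of cell $l$ is *$b$-estimable* if, for each $i$, there is a function $f^{(i)}$ with $|f^{(i)}|\le b$ and $\mathbb E f^{(i)}(\mathbf u_l^{(i)})=f(\mathbf z_l)$ for all $\mathbf z_l$.

We want to compare $q(\mathbf z)=\sum_l\tau_l(\mathbf z_l)$ with a threshold $\theta$. We assume that each $\tau_l$ is $b$-estimable, and that each second moment
$$\nu_{lj}(\mathbf z_l)=\mathbb E\big[\tau_l^{(j)}(\mathbf u_l^{(j)})^2\big]$$
is $b^2$-estimable. We always take $\nu_{lj}^{(j)}=(\tau_l^{(j)})^2$. All trigonometric polynomials meet these assumptions for some $b$, because Gaussian noise only rescales each frequency.

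**Theorem 5.2.** *For every $k$ and $\gamma\in(0,1)$ there is a constant $c=c(k,\gamma)$ with the following property. For every $\sigma\ge c\,b\,n^{1/4}$ and every $\theta$, there is a common mechanism $\mathcal K$ with outputs $\pm1$ such that*
$$P\big(\mathcal K(\mathbf z)=\operatorname{sign}(q(\mathbf z)-\theta)\big)\ \ge\ \Phi\Big(\frac{|q(\mathbf z)-\theta|}{\sigma}\Big)-\gamma$$
*whenever $q(\mathbf z)\ne\theta$ and $\max_j\sum_l\nu_{lj}(\mathbf z_l)\le\sigma^2$.*

The sum $\sum_l\nu_{lj}$ is the second-moment bound on the variance of candidate $j$'s own estimate of $q$. The conditions on $\mathbf z$ and the tolerance $\gamma$ concern accuracy only. The mechanism is exactly common on every input.

The construction starts from one observation. If a function is affine in the statistics of each cell, then substituting independent unbiased estimates for those statistics preserves its mean. The difficulty is to keep the substituted value in $[-1,1]$ for every possible noise outcome. We do this with an affine surrogate for the test that all $k$ second moments are small.

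Divide $\tau_l$, $b$ and $\theta$ by $\sigma$, so that $\sigma=1$. Let $\Lambda\ge1$ and $\eta\in(0,\frac12]$ be constants depending only on $\gamma$, chosen in Appendix B. Put $h=kb^2/\eta$ and
$$\mathcal E=\Big\{\xi\in\{\pm1\}^{n\times k}:\ h\sum_l\xi_{lj}\le1+\eta\ \text{ for all }j\Big\}.$$
For $t\in\mathbb R^n$ and $y\in\mathbb R^{n\times k}$, define
$$\Psi_\lambda(t,y)=2^{-nk}\sum_{\xi\in\mathcal E}\ \prod_{l=1}^n\Big(1+\mathrm i\lambda t_l+\frac1h\sum_j\xi_{lj}y_{lj}\Big),\tag{2}$$
$$\Psi(t,y)=\frac2\pi\int_0^\Lambda\operatorname{Im}\big(e^{-\mathrm i\lambda\theta}\Psi_\lambda(t,y)\big)\,e^{-(1+2\eta)\lambda^2/2}\Big(1-\frac\lambda\Lambda\Big)\frac{d\lambda}\lambda.\tag{3}$$
The integral converges because $\Psi_\lambda$ is a polynomial in $\lambda$ and $\Psi_0$ is real.

> **Algorithm 1: NonlinearCommon$(\mathbf z)$**
> 1. Set $t_l\gets\tau_l(\mathbf z_l)$ and $y_{lj}\gets\nu_{lj}(\mathbf z_l)$ for all $l,j$.
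> 2. Set $p\gets\Psi(t,y)/(1+\gamma/4)$.
> 3. Return $+1$ with probability $(1+p)/2$, and $-1$ otherwise.

The postprocessing $\mathcal A_i$ is the same algorithm with Line 1 replaced by $t_l\gets\tau_l^{(i)}(\mathbf u_l^{(i)})$ and $y_{lj}\gets\nu_{lj}^{(i)}(\mathbf u_l^{(i)})$.

The sum (2) can be evaluated by dynamic programming over the column sums of $\xi$, with at most $(n+1)^k$ states per step. As is usual for continuous noise, we work in exact real arithmetic.

### 5.2 Computing Residual Mechanisms

Given the bit $\omega$, repeatedly draw $\mathbf y\sim\mathcal M_i(\mathbf x)$ and run $\mathcal A_i$ on it until the result equals $\omega$. Release only the last $\mathbf y$. This samples from $\mathcal M_i'$. Averaged over the two values of $\omega$, the expected number of draws is at most $2$.

## 6 Making Decisions Based on a Common Mechanism

### 6.1 The General Case

By Lemmas 3.2 and 3.3, a Gaussian procedure with overhead $L$ is answerable from $\mathcal G_{\bar\Sigma/L}$. Indeed, its likelihood ratio is a product of factors of the form (1), and its total cost is always at most $L\mathbf B_*^T\bar\Sigma^{-1}\mathbf B_*$. For arbitrary common mechanisms, the geometric mean takes the place of $\bar\Sigma$.

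**Theorem 6.1.** *Let $w_1,\dots,w_k\ge0$ sum to $1$, and let $\Sigma\succ0$ satisfy*
$$\sum_iw_i\log\big(\Sigma^{-1/2}\Sigma_i\Sigma^{-1/2}\big)\succeq0.\tag{4}$$
*Let $\mathcal K$ be answerable from every $\mathcal G_{\Sigma_i}$. For every bounded function $g$ there is a function $\psi$ such that, for all $\mathbf z$,*
$$\mathbb E\,\psi(\mathcal G_\Sigma(\mathbf z))=\mathbb E\,g(\mathcal K(\mathbf z)),\qquad \operatorname{Var}\psi(\mathcal G_\Sigma(\mathbf z))\le\operatorname{Var}g(\mathcal K(\mathbf z)).$$
*Consequently, for any two priors $\pi,\pi'$ on $\mathbf z$, the output distributions satisfy*
$$\mathrm{KL}(\mathcal K\pi\,\|\,\mathcal K\pi')\le\mathrm{KL}(\mathcal G_\Sigma\pi\,\|\,\mathcal G_\Sigma\pi').$$

Equality in (4) defines the weighted geometric (Karcher) mean [15]. For two commuting matrices it is $\Sigma_1^{w_1}\Sigma_2^{w_2}$. Taking $\pi$ to be a point mass and averaging shows that, under any prior, $\mathcal K$ has no more mutual information with the data than $\mathcal G_\Sigma$ does.

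### 6.2 Detecting Overlap

Consider $n$ cells with $D\ge2$ coordinates each. Suppose that under $\mathcal G_{\Sigma_i}$, coordinate $j$ of every cell has independent noise of variance $v_{ij}\le1$. Fix $a,\zeta\in(0,1]$ and put
$$V=e^{D\zeta^2}\max_i\prod_{j=1}^D(v_{ij}+a^2),\qquad \tau_0=\Big(\frac{\sin\zeta a}{\zeta}\Big)^D,\qquad m=\frac{4\sqrt{nV}}{\tau_0}.$$
For $\mathbf z\in\{0,a\}^{nD}$, call a cell *full* if all of its coordinates equal $a$. The **overlap problem** is to distinguish vectors with no full cell from vectors with at least $m$ full cells.

**Theorem 6.2.** *Let $c=c(k,0.05)$ be as in Theorem 5.2, and suppose that*
$$n\ge\max\big\{c^4(e/\zeta)^{4D}V^{-2},\ \ 4^{D+3}V\tau_0^{-2}\big\}.\tag{5}$$
*Then a common mechanism solves the overlap problem.*

*Moreover, there are priors $\pi_{-1}$ and $\pi_1$, with $\pi_{-1}(X_{-1})=1$ and $\pi_1(X_1)\ge1-2/m\ge63/64$, such that for all $t>0$,*
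$$\mathrm{KL}(\mathcal G_{t\mathbf I}\pi_1\,\|\,\mathcal G_{t\mathbf I}\pi_{-1})\le128\,\varrho,\qquad \varrho=V\tau_0^{-2}\big(e^{a^2/t}-1\big)^D.$$
*If $\varrho\le1/256$, then $\mathcal G_{t\mathbf I}$ does not solve the problem.*

For the two tables of the introduction, $m=\Theta(\sqrt{\kappa n})$, and (5) holds for $\kappa$ up to order $\sqrt n$.

Theorem 6.2 also shows that Theorem 6.1 is sharp, including its constant. In the setting of Theorem 3.8(d), use coordinates in which both covariances are diagonal and the larger variance of each coordinate is $1$. In these coordinates the mechanism of [19] is $\mathcal G_{\mathbf I}$. The KL bound of Theorem 6.1 then holds with $\Sigma=t\mathbf I$, for all $N$ and all common mechanisms, if and only if $t\le1/\Gamma$. This is proved at the end of Appendix C.

## 7 Conclusions

Linear Gaussian mechanisms share more information than any Gaussian common mechanism reveals, and this information can be used without wasting privacy budget. For two candidates, the largest gain is $\Theta(\min\{\sqrt\kappa,r^{1/4}\})$. The gain compares procedures that waste nothing; an analyst who accepts some waste has other options. Our constants are large, and we have not evaluated the construction empirically.

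For fixed $k\ge3$, the dependence on $\kappa$ is tight, but the largest gain as a function of $r$ alone is only known to lie between orders $r^{1/4}$ and $r^{(k-1)/(2k)}$. We also leave open what can be gained by mechanisms that are common only on integer datasets.

## A Proofs from Section 3

Theorem 3.8 is proved in Appendix C, after the results it depends on.

**Proof of Lemma 3.2.** Let $\mathbf s_i$ be the statistic (1) of $\mathcal M_i$. Since $\mathbf B_*\mathbf C_i^\dagger\mathbf C_i=\mathbf B_*$, we have $\mathbf B_*\mathbf C_i^\dagger\mathbf s_i\sim N(\mathbf z,\Sigma_i)$. So $\mathcal G_{\Sigma_i}(\mathbf B_*\mathbf x)$ is answerable from $\mathcal M_i$, and $\mathbf B_*^T\Sigma_i^{-1}\mathbf B_*\preceq\mathbf C_i$. This gives both "if" directions.

For the converses, put $\mathbf R_i=\mathbf C_i^\dagger\mathbf B_*^T\Sigma_i^{-1}$. Then $\mathbf B_*\mathbf R_i=\mathbf I$ and $\mathbf R_i^T\mathbf C_i\mathbf R_i=\Sigma_i^{-1}$.

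The distribution of a common $\mathcal K$ is invariant under translation by each $\ker\mathbf C_i$. Hence it is invariant under their sum, which is $\ker\mathbf B_*$. So $\mathcal K$ depends only on $\mathbf z$, and it is a postprocessing of $\mathbf z\mapsto\mathcal M_i(\mathbf R_i\mathbf z)$. By Lemma 2.1, that mechanism is equivalent to $\mathcal G_{\Sigma_i}$.

Similarly, if $0\preceq\mathbf C\preceq L\mathbf C_i$ for all $i$, then $\mathbf C$ vanishes on $\ker\mathbf B_*$. Thus $\mathbf C=\mathbf B_*^T\mathbf C'\mathbf B_*$ with $\mathbf C'=\mathbf R_i^T\mathbf C\mathbf R_i\preceq L\Sigma_i^{-1}$. This inequality is equivalent to $\mathbf C'^{1/2}\Sigma_i\mathbf C'^{1/2}\preceq L\mathbf I$. Averaging over $i$ gives $\mathbf C'\preceq L\bar\Sigma^{-1}$. ∎

**Proof of Lemma 3.3.** After observing $\omega$, draw $\mathbf s'\sim N(\mathbf D\mathbf x,\mathbf D)$, where $\mathbf D=\bar{\mathbf C}-\mathbf C(\omega)$. Put $\mathbf S=\mathbf s(\omega)+\mathbf s'$. The pair $(\omega,\mathbf s')$ has likelihood ratio $\exp(\mathbf S\cdot\mathbf x-\frac12\mathbf x^T\bar{\mathbf C}\mathbf x)$.

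For every $\mathbf x$, this ratio has mean $1$ under input $\mathbf 0$. That identifies the moment generating function of $\mathbf S$. So $\mathbf S\sim N(\mathbf 0,\bar{\mathbf C})$ under input $\mathbf 0$, and $\mathbf S\sim N(\bar{\mathbf C}\mathbf x,\bar{\mathbf C})$ under input $\mathbf x$.

The ratio is a function of $\mathbf S$, so the distribution of $\omega$ given $\mathbf S$ does not depend on $\mathbf x$. We can therefore obtain $\mathbf S$ from the Gaussian mechanism by (1), and then sample $\omega$. ∎

**Proof of Theorem 3.4.** For fixed $i$, the pair $(\omega,\mathbf y)$ has distribution $\mathcal A_i(d\omega\mid\mathbf y)P(\mathcal M_i(\mathbf x)\in d\mathbf y)$. This is an output of $\mathcal M_i$ together with a postprocessing of it, so it is equivalent to $\mathcal M_i$.

For an adaptive index, the same formula holds on the set $\{J(\omega)=i\}$. Its first factor does not depend on $\mathbf x$, which proves the claim about likelihoods. On the line $\mathbf x+u\mathbf v$, the likelihood ratio relative to $u=0$ is therefore
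$$\exp\Big(u\,(\mathbf s_J(\mathbf y)-\mathbf C_J\mathbf x)\cdot\mathbf v-\tfrac12u^2\,\mathbf v^T\mathbf C_J\mathbf v\Big).$$
By Lemma 3.3 in dimension one, this family is answerable from $N(\mu u,1)$. Now take $u=0$ and $u=1$. ∎

**Proof of Theorem 3.5.** Let $\mathbf C_*$ be the cost matrix of $\mathcal M_*$. The spaces $\ker(\mathbf C_i-\mathbf C_*)$ span $\mathbb R^d$. Otherwise some $\mathbf u\neq\mathbf 0$ lies in the range of every $\mathbf C_i-\mathbf C_*$. Then $\mathbf C_*+\epsilon\mathbf u\mathbf u^T\preceq\mathbf C_i$ for all $i$ and small $\epsilon>0$, which contradicts maximality.

Write $\mathcal M_*=\mathcal A\circ\mathcal K$. Let $\tilde{\mathcal K}$ output both $\omega\sim\mathcal K(\mathbf x)$ and $\mathbf y=\mathcal A(\omega)$. Then $\tilde{\mathcal K}$ is common. For $\mathbf v\in\ker(\mathbf C_i-\mathbf C_*)$, data processing gives
$$\mathrm{KL}\big(\tilde{\mathcal K}(\mathbf x+\mathbf v)\,\|\,\tilde{\mathcal K}(\mathbf x)\big)\le\tfrac12\mathbf v^T\mathbf C_i\mathbf v=\tfrac12\mathbf v^T\mathbf C_*\mathbf v=\mathrm{KL}\big(\mathcal M_*(\mathbf x+\mathbf v)\,\|\,\mathcal M_*(\mathbf x)\big).$$
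By the chain rule, the distribution of $\omega$ given $\mathbf y$ is the same at $\mathbf x$ and at $\mathbf x+\mathbf v$, for Lebesgue-almost every $\mathbf y$.

Every $\mathbf x$ is a sum of $k$ such vectors $\mathbf v$. So the conditional distribution at $\mathbf 0$ is valid at every $\mathbf x$, and it answers $\mathcal K$ from $\mathcal M_*$. ∎

## B Proofs from Section 5

**Proof of Theorem 5.2.** After scaling we have $\sigma=1$ and $nb^4\le c^{-4}$. Let $Y$ have the Fejér distribution, with characteristic function $(1-|\lambda|)_+$. We choose the constants in this order:

- $\Lambda\ge1$, so that $P(|Y|/\Lambda>\gamma/4)\le\gamma/4$;
- $\eta\le\gamma/4$, small in terms of $\Lambda$ and $\gamma$;
- $c$, large in terms of $k,\gamma,\Lambda,\eta$.

Constants in $O(\cdot)$ depend only on $\Lambda$. Both $b\le1/c$ and $nh^2\le k^2\eta^{-2}c^{-4}$ tend to $0$ as $c$ grows. In particular, we may assume that $b\le\eta$ and $\Lambda b\le\frac12$.

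For a point $(t,y)$, write
$$T=\sum_lt_l,\qquad s=\sum_lt_l^2,\qquad M=\max_j\sum_ly_{lj}.$$
Call the point *admissible* if $|t_l|\le b$ and $|y_{lj}|\le b^2$ for all $l,j$, and $s\le M$. Steps 1 to 3 concern a fixed admissible point.

**Step 1: a tilted distribution.** Let $W_l=1+h^{-1}\sum_j\xi_{lj}y_{lj}$, which lies in $[1-\eta,1+\eta]$. Let $P_y$ be the distribution under which the rows of $\xi$ are independent and row $l$ has probability mass function $2^{-k}W_l$. Then
$$\mathbb E_y[h\xi_{lj}]=y_{lj},\qquad \mathbb E_y[1/W_l]=1.$$
Put $Q=P_y(\mathcal E)$. Hoeffding's inequality gives
$$Q\le\exp\Big(-\frac{(M-1-\eta)^2}{2nh^2}\Big)\ \text{ if }M\ge1+\eta,\qquad Q\ge1-k\exp\Big(-\frac{\eta^2}{2nh^2}\Big)\ \text{ if }M\le1.\tag{6}$$

**Step 2: approximating $\Psi_\lambda$.** Let $\bar s=\min\{s,1+2\eta\}$. We claim that, for $0\le\lambda\le\Lambda$,
$$\big|\Psi_\lambda-Q\,e^{\mathrm i\lambda T+\lambda^2\bar s/2}\big|=O(\eta\lambda).\tag{7}$$
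Define
$$\Pi=\prod_l(1+\mathrm i\lambda t_l),\qquad R=\prod_l(1+R_l),\qquad R_l=\frac{\mathrm i\lambda t_l}{1+\mathrm i\lambda t_l}\Big(\frac1{W_l}-1\Big).$$
Since $W_l(1+\mathrm i\lambda t_l)(1+R_l)=W_l+\mathrm i\lambda t_l$, equation (2) reads $\Psi_\lambda=\Pi\cdot\mathbb E_y[\mathbf 1_{\mathcal E}R]$.

Under $P_y$, the $R_l$ are independent and centered, and $|R_l|\le2\eta\lambda|t_l|$. Hence
$$\mathbb E_y|R-1|^2=\prod_l(1+\mathbb E_y|R_l|^2)-1\le e^{4\eta^2\lambda^2s}-1\le4\eta^2\lambda^2s\,e^{\Lambda^2s}.$$
Also $|\Pi|\le e^{\lambda^2s/2}$. By Cauchy–Schwarz,
$$|\Psi_\lambda-Q\,\Pi|\le2\eta\lambda\sqrt{sQ}\;e^{\Lambda^2s}.\tag{8}$$
Expanding each logarithm gives $\Pi=\exp(\mathrm i\lambda T+\lambda^2s/2+E)$ with $|E|\le\lambda^3bs\le\lambda^2s/2$. Therefore
$$\big|\Pi-e^{\mathrm i\lambda T+\lambda^2s/2}\big|\le\lambda\Lambda^2bs\,e^{\Lambda^2s}.\tag{9}$$
If $s\le1+2\eta$, then (8) and (9) give (7).

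Now suppose $s>1+2\eta$. Use (8), (9) and $|e^{\lambda^2s/2}-e^{\lambda^2\bar s/2}|\le\lambda^2s\,e^{\Lambda^2s}$. They show that the left side of (7) is $O(\lambda s\,e^{\Lambda^2s}\sqrt Q)$. By admissibility, $M-1-\eta\ge s-1-\eta\ge\eta s/2$. So (6) gives
$$s\,e^{\Lambda^2s}\sqrt Q\le s\exp\Big(\Lambda^2s-\frac{\eta^2s^2}{16nh^2}\Big).$$
For large $c$, this is at most $\eta$ for all $s\ge1$. This proves (7).

**Step 3: bounding $\Psi$.** For $v\ge0$ and $u\in\mathbb R$, Lévy's inversion formula gives
$$F_v(u):=\frac2\pi\int_0^\Lambda\sin(\lambda u)\,e^{-v\lambda^2/2}\Big(1-\frac\lambda\Lambda\Big)\frac{d\lambda}\lambda=\operatorname{sign}(u)\,P\big(|\sqrt vZ+Y/\Lambda|\le|u|\big),$$
where $Z$ and $Y$ are independent. Substitute (7) into (3). The factor $\lambda$ in the error cancels the factor $1/\lambda$, so the total error is $O(\eta)$. For small $\eta$ we obtain
$$\big|\Psi(t,y)-Q\,F_{1+2\eta-\bar s}(T-\theta)\big|\le\gamma/4.\tag{10}$$
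In particular, $|\Psi|\le1+\gamma/4$ at every admissible point.

**Step 4: exact commonness.** The point used by Algorithm 1 is admissible, because $\tau_l^2\le\nu_{lj}$ by Jensen's inequality. The point used by $\mathcal A_i$ is admissible for every noise outcome, because $y_{li}=t_l^2$. So $|p|\le1$ in both cases, and both algorithms are well defined.

By (2) and (3), $\Psi$ is affine in each row $(t_l,y_{l1},\dots,y_{lk})$ when the other rows are fixed. The rows used by $\mathcal A_i$ are independent, and their means are the rows used by Algorithm 1. So $\mathcal A_i(\mathcal G_{\Sigma_i}(\mathbf z))$ and $\mathcal K(\mathbf z)$ have the same mean for every $\mathbf z$. Both take values $\pm1$, so they have the same distribution. By Lemma 3.2, $\mathcal K$ is common.

**Step 5: accuracy.** At the point used by Algorithm 1, we have $T=q(\mathbf z)$, and $M\le1$ by hypothesis. By (6), $Q\ge1-\gamma/4$ for large $c$. Put $u=|q(\mathbf z)-\theta|$. For $0\le v\le1+2\eta$,
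$$F_v(u)\ge P\big((1+\eta)|Z|\le u-\tfrac\gamma4\big)-\tfrac\gamma4\ge P(|Z|\le u)-\eta-\tfrac\gamma2\ge2\Phi(u)-1-\tfrac{3\gamma}4.$$
The middle inequality holds because the density $f$ of $|Z|$ is decreasing and satisfies $f(x)\le1$ and $xf(x)\le1$.

The factor $Q$, the error in (10), and the division by $1+\gamma/4$ each cost at most another $\gamma/4$. Thus
$$\operatorname{sign}(q(\mathbf z)-\theta)\cdot p\ge2\Phi(u)-1-2\gamma,$$
which is the claim. ∎

## C Proofs from Section 6 and of the Main Theorem

**Proof of Theorem 6.1.** Change coordinates by $\Sigma^{-1/2}$, so that $\Sigma=\mathbf I$ and $\sum_iw_i\log\Sigma_i\succeq0$.

**Step 1: a tensor inequality.** Every $\mathbf A\succ0$ satisfies $\mathbf A\succeq\mathbf I+\log\mathbf A$. Also, $\log(\Sigma_i^{\otimes m})$ is the sum of $m$ copies of $\log\Sigma_i$, each acting on one tensor factor. Hence, for every $m\ge0$,
$$\sum_iw_i\Sigma_i^{\otimes m}\succeq\mathbf I.\tag{11}$$

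**Step 2: Hermite expansions.** Let $H_{\mathbf a}$, for multi-indices $\mathbf a$, be the Hermite polynomials, normalized so that $\mathbb EH_{\mathbf a}(Z)^2=\mathbf a!$. For $\varphi\in L^2(N(\mathbf z,\mathbf I))$, their generating function gives
$$\mathbb E\varphi(\mathbf z+\mathbf v+Z)=\mathbb E\big[\varphi(\mathbf z+Z)e^{\mathbf v\cdot Z-|\mathbf v|^2/2}\big]=\sum_{\mathbf a}\frac{\mathbf v^{\mathbf a}}{\mathbf a!}\,\mathbb E[\varphi(\mathbf z+Z)H_{\mathbf a}(Z)].\tag{12}$$
So the Hermite coefficients of an estimator are the derivatives of its mean.

Let $p(\mathbf z)=\mathbb Eg(\mathcal K(\mathbf z))$. Write $\mathcal K=\mathcal A_i\circ\mathcal G_{\Sigma_i}$ and $\varphi_i(\mathbf u)=\mathbb Eg(\mathcal A_i(\mathbf u))$. Then $p(\mathbf z)=\mathbb E\varphi_i(\mathbf z+\Sigma_i^{1/2}Z)$, so $p$ is an entire function.

Fix $\mathbf z$, and let $T_m=\nabla^mp(\mathbf z)\in(\mathbb R^r)^{\otimes m}$. Apply (12) after the change of variables $\Sigma_i^{1/2}$. Parseval's identity and Jensen's inequality give
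$$\sum_{m\ge0}\frac{\langle T_m,\Sigma_i^{\otimes m}T_m\rangle}{m!}=\mathbb E\varphi_i(\mathbf z+\Sigma_i^{1/2}Z)^2\le\mathbb Eg(\mathcal K(\mathbf z))^2.$$
Averaging with the weights $w_i$ and using (11), we get $\sum_m|T_m|^2/m!\le\mathbb Eg(\mathcal K(\mathbf z))^2$.

**Step 3: the estimator.** By Step 2, the series
$$\psi_{\mathbf z}(\mathbf u)=\sum_{\mathbf a}\frac{\partial^{\mathbf a}p(\mathbf z)}{\mathbf a!}H_{\mathbf a}(\mathbf u-\mathbf z)$$
converges in $L^2(N(\mathbf z,\mathbf I))$, with squared norm at most $\mathbb Eg(\mathcal K(\mathbf z))^2$. By (12), its mean under $N(\mathbf z',\mathbf I)$ is $p(\mathbf z')$ for every $\mathbf z'$.

The Gaussian location family is complete, so $\psi_{\mathbf z}=\psi_{\mathbf 0}$ almost everywhere. Thus $\psi=\psi_{\mathbf 0}$ has the required mean and variance at every $\mathbf z$.

**Step 4: divergences.** We have $1+\chi^2(P\|P')=\sup_g\,(2\mathbb E_Pg-\mathbb E_{P'}g^2)$. The supremum is the same over bounded $g$ as over square-integrable $g$. Replacing $g$ by its $\psi$ shows that
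$$\chi^2(\mathcal K\pi\|\mathcal K\pi')\le\chi^2(\mathcal G_\Sigma\pi\|\mathcal G_\Sigma\pi')$$
for all priors. Apply this to the priors $\pi$ and $(1-u)\pi+u\pi'$, and use the identity [16]
$$\mathrm{KL}(P\|P')=\int_0^1\chi^2\big(P\,\|\,(1-u)P+uP'\big)\frac{du}u.\qquad∎$$

**Proof of Theorem 6.2.**

**Step 1: the common mechanism.** In every cell use $\tau(z)=\prod_j\sin(\zeta z_j)/\zeta$. Its estimators and their second moments are
$$\tau^{(i)}(u)=\prod_j\frac{e^{\zeta^2v_{ij}/2}\sin\zeta u_j}{\zeta},\qquad \nu_i(z)=\prod_j\frac{e^{\zeta^2v_{ij}}\big(1-e^{-2\zeta^2v_{ij}}\cos2\zeta z_j\big)}{2\zeta^2}.$$
Candidate $i'$ estimates $\nu_i$ by replacing $\cos2\zeta z_j$ with $e^{2\zeta^2v_{i'j}}\cos2\zeta u_j$. So the assumptions of Theorem 5.2 hold with $b=(e/\zeta)^D$.

Since $\sin^2\zeta u\le\zeta^2u^2$, we have $\nu_i\le V$ on $\{0,a\}^D$. Take $\sigma=\sqrt{nV}$ and $\theta=2\sigma$. The first bound in (5) says that $\sigma\ge cbn^{1/4}$.

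The statistic $q$ equals $\tau_0$ times the number of full cells. So $q=0$ on $X_{-1}$ and $q\ge4\sigma$ on $X_1$. The success probability is at least $\Phi(2)-0.05>0.9$.

**Step 2: the priors.** Put $\vartheta=2m/n$. The second bound in (5) says that $2^D\vartheta\le1$. Since $V\ge\tau_0^2$, it also gives $m\ge4\sqrt n\ge128$.

Under both priors the cells are independent. Under $\pi_1$, each point of $\{0,a\}^D$ with an even number of zeros gets mass $\vartheta$. Under $\pi_{-1}$, each point with an odd number of zeros gets mass $\vartheta$. In both cases the remaining mass, $1-2^{D-1}\vartheta\ge\frac12$, is added to the origin.

Under $\pi_{-1}$ no cell is full. Under $\pi_1$ the number of full cells is binomial with mean $2m$. By Chebyshev's inequality, it is below $m$ with probability at most $2/m$.

**Step 3: indistinguishability.** Let $\phi$ be the density of $N(0,t)$. For one cell, the two output densities of $\mathcal G_{t\mathbf I}$ differ by
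$$\vartheta\prod_j\big(\phi(u_j-a)-\phi(u_j)\big),$$
and the density under $\pi_{-1}$ is at least $\frac12\prod_j\phi(u_j)$. Their $\chi^2$ divergence is therefore at most $2\vartheta^2(e^{a^2/t}-1)^D$.

KL divergence is at most $\chi^2$ and adds over cells. Since $2n\vartheta^2=128V\tau_0^{-2}$, the bound $128\varrho$ follows.

If $\varrho\le1/256$, Pinsker's inequality bounds the total variation distance by $\frac12$. A mechanism that solves the problem has total variation distance at least $0.9\cdot\frac{63}{64}-0.1>\frac34$ between the two priors. ∎

**Proof of Theorem 3.8.**

**Part (a).** Choose coordinates with $\bar\Sigma=\mathbf I$. Then $\kappa^{-1}\mathbf I\preceq\Sigma_i\preceq k\mathbf I$. Suppose a common mechanism $\mathcal K$ solves a decision problem. We may assume that it outputs the decision. Its mean $p(\mathbf z)$ then satisfies $e\,p\ge0.8$ on $X_e$, for $e=\pm1$.

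We first show that a little extra noise barely changes $p$. Write $p(\mathbf z)=\mathbb E\varphi_i(\mathbf z+\Sigma_i^{1/2}Z)$ with $|\varphi_i|\le1$. Differentiating the Gaussian density gives
$$\big|\operatorname{tr}(\Sigma_i\nabla^2p)\big|=\big|\mathbb E[\varphi_i(\mathbf z+\Sigma_i^{1/2}Z)(|Z|^2-r)]\big|\le\sqrt{2r}.$$
Averaging over $i$ gives $|\Delta p|\le\sqrt{2r}$. Let $p_s(\mathbf z)=\mathbb Ep(\mathbf z+\sqrt sZ)$. By the heat equation, $|p_s-p|\le s\sqrt{r/2}$. So for $0\le s\le1/(8\sqrt r)$ we have $e\,p_s\ge0.71$ on $X_e$. The function $p_s$ is the mean of $\mathcal K(\mathbf z+\sqrt sZ)$. That mechanism is answerable from every $\mathcal G_{\mathbf A_i}$, where $\mathbf A_i=\Sigma_i+s\mathbf I$.

Next we bound the geometric mean of the $\mathbf A_i$. Put $a=1/\min\{\kappa,8\sqrt r\}$. Take $s=0$ if $\kappa\le8\sqrt r$, and $s=a$ otherwise. In both cases $\mathbf A_i\succeq a\mathbf I$, and
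$$\sum_i(\mathbf A_i-a\mathbf I)=(a'-a)\mathbf I,\qquad a'=a+k(1+s-a)\ge1.$$
So each $\mathbf A_i$ has its spectrum in $[a,a']$. Bounding the logarithm below by its chord on this interval gives
$$\frac1k\sum_i\log\mathbf A_i\succeq\Big(\log a+\frac{\log a'-\log a}k\Big)\mathbf I\succeq\Big(1-\frac1k\Big)(\log a)\,\mathbf I.$$
(If $a'=a$, then $a=1$ and all $\mathbf A_i=\mathbf I$, so this is immediate.) Thus (4) holds for the $\mathbf A_i$ with equal weights and $\Sigma=t\mathbf I$, where $t=a^{1-1/k}$.

Theorem 6.1 gives an unbiased estimator of $p_s$ from $\mathcal G_{t\mathbf I}$. On $X_{\pm1}$, its variance is at most $1-p_s^2\le p_s^2$. By Chebyshev's inequality, the average of ten independent copies has the correct sign with probability at least $0.9$. The ten copies have total cost $(10/t)\mathbf I\preceq(10k/t)\Sigma_i^{-1}$. By Lemma 3.2, the overhead is at most $10k/t$.

**Part (b).** Put $a=\kappa^{-1/2}$ and $\mathbf z=a\mathbf x$. Example 3.7 is then the setting of Section 6.2 with $D=k$, $v_{ii}=1$, and $v_{ij}=1/\kappa$ for $j\ne i$. The vectors in $\{0,a\}^{nk}$ correspond to the datasets with entries in $\{0,1\}$.

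Take $\zeta=1$. Since $\sin^2a\ge\frac23a^2$,
$$\kappa^{1-k}\le V\le6^k\kappa^{1-k},\qquad \tau_0^{-2}\le(3\kappa/2)^k.$$
So (5) holds when $n\ge c_k\kappa^{2k-2}$, and a common mechanism solves the overlap problem.

For $t\ge1/\kappa$ we have $e^{a^2/t}-1\le2/(\kappa t)$, and hence
$$\varrho\le\Big(\frac{18}{t\,\kappa^{1-1/k}}\Big)^k.\tag{13}$$
At $t=300\kappa^{-(1-1/k)}$, this is at most $0.06^2<1/256$. So $\mathcal G_{t\mathbf I}$ does not solve the problem.

As noted in Section 6.1, a Gaussian procedure with overhead $L$ is answerable from $\mathcal G_{\bar\Sigma/L}$. Since $\bar\Sigma\succeq\mathbf I/k$, it is answerable from $\mathcal G_{t\mathbf I}$ whenever $L\le1/(kt)$. This proves (b).

For $k=2$, $L=1$ and $\kappa\ge2$, we may instead take $t=\frac12$ in (13). The total variation distance is then $O(\kappa^{-1/2})$, and so is $2/m$. This gives the success probability $\frac12+O(\kappa^{-1/2})$ stated in the introduction.

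**Part (c).** The upper bound is (a). For the lower bound, put $n=\lfloor r/2\rfloor$ and $\kappa'=\min\{\kappa,\sqrt{n/c_2}\}$. If $\kappa'\ge1$, apply (b) with imbalance $\kappa'$. Otherwise $r$ is bounded by a constant, and it suffices that every gain is at least $1$.

**Part (d).** Choose coordinates in which $\Sigma_1$ and $\Sigma_2$ are diagonal and the larger variance of each coordinate is $1$. The smallest variance of $\Sigma_1$ is then $1/\alpha$, and that of $\Sigma_2$ is $1/\beta$. Put $w=\ln\beta/\ln(\alpha\beta)$, so that $\alpha^w=\beta^{1-w}=\Gamma$.

For every $N$ we have $\Sigma_1^w\Sigma_2^{1-w}\succeq\Gamma^{-1}\mathbf I$. So (4) holds with weights $(w,1-w)$ and $\Sigma=t\mathbf I$ for all $t\le1/\Gamma$. As in (a), ten copies of $\mathcal G_{\mathbf I/\Gamma}$ solve every problem that a common mechanism solves. Their cost is $10\Gamma\mathbf I\preceq10\Gamma\Sigma_i^{-1}$, which proves the upper bound.

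Now fix $t>1/\Gamma$. Choose positive integers $A,B$ with $A/(A+B)$ so close to $w$ that
$$\max\{\alpha^{-A},\beta^{-B}\}<t^{A+B}.$$
Every region has a coordinate with variances $(1/\alpha,1)$ and a coordinate with variances $(1,1/\beta)$. Form a cell from $A$ coordinates of the first kind and $B$ of the second. As $a,\zeta\to0$,
$$\varrho\to\max\{\alpha^{-A},\beta^{-B}\}\,t^{-(A+B)}<1.$$
Fix $a$ and $\zeta$ with $\varrho<1$. Multiplying $A$ and $B$ by an integer raises $\varrho$ to that power, so we may assume that $\varrho\le1/256$.

For all large $N$ there are enough coordinates to form $n$ disjoint cells, with $n$ satisfying (5). Set the remaining coordinates to zero. By Theorem 6.2, a common mechanism solves the resulting overlap problem and $\mathcal G_{t\mathbf I}$ does not. Since $\bar\Sigma\succeq\mathbf I/2$, the gain is at least $1/(2t)$. Letting $t\downarrow1/\Gamma$ proves (d).

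In this last instance, the KL divergence between the two priors is at most $\frac12$ after $\mathcal G_{t\mathbf I}$. After the common mechanism it is at least $2(3/4)^2>1$, by Pinsker's inequality. So the KL bound of Theorem 6.1 holds with $\Sigma=t\mathbf I$ for $t\le1/\Gamma$ and fails for every $t>1/\Gamma$, as claimed in Section 6.2. ∎
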